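# Optimal Deterministic Linear Rates for Strongly Lipschitz, Uniformly Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and Jordan introduced $p$th-order strongly Lipschitz monotone equations. For $p\ge2$, they stated that a restarted first-order method converges locally with order $p$ if the operator is also strongly monotone. We show that no operator meets both hypotheses: the only degree of uniform monotonicity compatible with strong Lipschitz continuity is $p+1$.

We then determine the deterministic oracle complexity at that degree. Let the condition number $\kappa$ be sufficiently large. Reducing the distance to the solution by a factor $\varepsilon\le1/16$ takes $\Theta(\kappa^{1/p}\log(1/\varepsilon))$ first-order queries. It takes $\Theta(\kappa^{2/(3p-1)}\log(1/\varepsilon))$ queries of order $p$ or higher. The lower bounds need dimension only of order $\kappa^{1/p}\log\kappa$ and $\kappa^{2/(3p-1)}\log^2\kappa$, respectively. For each method, they hold at every iteration on a single operator. In these dimensions, no deterministic method of any order is locally superlinear on the whole class, and first-order methods cannot match $p$th-order ones.

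## 1 Introduction

A monotone equation (ME) asks for a point $x^\star\in\mathbb R^d$ with
$$F(x^\star)=0,$$
where $F:\mathbb R^d\to\mathbb R^d$ is continuous and monotone. Optimality conditions for unconstrained convex minimization and convex-concave min-max problems have this form.

Lin and Jordan (2022a) derived two ME methods from a rescaled gradient system. The first is a $p$th-order method for operators with a Lipschitz $(p-1)$th derivative. The second uses only values of $F$ and requires *$p$th-order strong Lipschitz continuity*, which also bounds the derivatives of $F$ in the direction $F(x)$ by powers of $\|F(x)\|$. Both methods reduce the residue $\|F(x)\|$ at the rate $O(k^{-p/2})$. Their Theorem 3.5 adds that, under strong monotonicity, the restarted versions of both converge locally with order $p$. These results suggest that strong Lipschitz continuity can replace access to derivatives, both globally and locally.

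This paper determines how fast the restarted methods, or any other deterministic methods, can be on strongly Lipschitz problems. The starting point is that a strongly Lipschitz monotone operator vanishes to order $p$ at its zeros. For $p\ge2$, the first-order half of their Theorem 3.5 therefore has no instances. (The $p$th-order half is unaffected.) Strong monotonicity has to be replaced by
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^{p+1}\qquad\text{for all }x,y.\tag{1.1}$$
The resulting class is invariant under zooming in on the solution. We show that a problem in this class can be hard anew at every scale.

**Our Contributions.** Fix $p\ge2$, and let $\kappa$ be the condition number of Definition 2.1.

1. We prove that a strongly Lipschitz operator can be uniformly monotone only with the exponent in (1.1) (Theorem 2.3).

2. For large $\kappa$ and each deterministic first-order method, we construct one operator on which the error is at least a constant times $\exp(-Ck/\kappa^{1/p})$ for all $k$. For deterministic methods that see derivatives of every order, the same holds with $\kappa^{2/(3p-1)}$ in place of $\kappa^{1/p}$ (Theorem 2.4). The required dimension is independent of $k$ and is optimal up to powers of $\log\kappa$. This is our main result.

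3. We show that both bounds are attained up to factors depending only on $p$ (Theorem 2.5).

**Additional Related Works.** Strong Lipschitz continuity adapts the strong smoothness condition of Wilson et al. (2019). Anchoring gives the optimal first-order residue rate for Lipschitz monotone operators (Yoon and Ryu, 2021; Lee and Kim, 2021). For $p$th-order methods on merely monotone problems, the optimal exponent is now known to be $2/(3p-1)$ (Jiang and Yoon, 2026; H. Zhang et al., 2026; X. Zhang et al., 2026).

Under (1.1), Lin and Jordan (2022b) obtained $O(\kappa^{2/(p+1)}\log(1/\varepsilon))$ by restarting a $p$th-order method. Restarting the recent optimal methods improves the exponent. The lower bounds for monotone problems do not show that the cost of one restart must be paid $\log(1/\varepsilon)$ times. For high-order strongly convex minimization it need not be, since the accuracy enters through an additive $\log\log$ term (Arjevani et al., 2019; Kornowski and Shamir, 2020). Bai and Bullins (2025) give lower bounds for uniformly convex minimization when the orders of smoothness and convexity do not match. We know of no earlier lower bound of product form under (1.1) for $p\ge2$, even without strong Lipschitz continuity and in unrestricted dimension.

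We use several established tools. Linear chains and their resisting oracles go back to Nemirovski (1992); see Park and Ryu (2022) for shift operators. Links that are switched off near the origin are the usual way to defeat derivative oracles (Arjevani et al., 2019; Carmon et al., 2020). Jang and Ryu (2026) and Jiang and Yoon (2026) prove such lower bounds for fixed-point and monotone problems. Nesting instances to stay in a fixed dimension goes back to Nemirovski and Yudin (1983). The main new step makes a chain strongly Lipschitz across many scales without revealing its undiscovered links.

**Organization.** Section 2 states the results. Section 3 builds a hard operator for a finite range of scales. Section 4 nests copies of it and proves the theorems. Section 5 lists open questions.

**Notation.** The integer $p\ge2$ is fixed. The letters $c,C$ denote positive constants that depend only on $p$ and may change between occurrences. The same convention applies to $O$, $\Theta$ and $\asymp$. Derivatives are measured in the operator norm of multilinear maps. For a possibly nonsymmetric matrix, $Q\succeq aI$ means $\langle Qh,h\rangle\ge a\|h\|^2$ for all $h$. We write $P(z)=\|z\|^{p-1}z$, so that $DP(z)\succeq\|z\|^{p-1}I$.

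## 2 Strongly Lipschitz Monotone Equations

### 2.1 Problem class and oracles

**Definition 2.1.** An operator $F\in C^{p-1}$ is *$p$th-order strongly Lipschitz* with constant $L$ if, for all $x,y$,
$$\|D^{p-1}F(x)-D^{p-1}F(y)\|\le L\|x-y\|,\tag{2.1}$$
$$\|D^mF(x)[F(x)]^m\|\le L^{m/p}\|F(x)\|^{m+1-m/p}\qquad(1\le m\le p-1).\tag{2.2}$$
If (1.1) also holds, the *condition number* is $\kappa=L/\mu$. We denote by $\mathcal F_d(\kappa)$ the class of such operators on $\mathbb R^d$ with $L=1$ and $\mu=1/\kappa$.

Lin and Jordan write $L$ in place of $L^{m/p}$ in (2.2). The two definitions describe the same operators and coincide when $L=1$. With our form, dividing $F$ by $L$ reduces to $L=1$ and preserves $\kappa$.

The class $\mathcal F_d(\kappa)$ is invariant under translations, orthogonal changes of coordinates, and the scalings $F\mapsto s^pF(\cdot/s)$. Each member has a unique zero $x^\star$, and
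$$\|x-x^\star\|^p\le\kappa\|F(x)\|.\tag{2.3}$$

**Definition 2.2.** A *deterministic method* knows $p,d,\kappa$ and a bound $R\ge\|x^\star\|$. It chooses queries $x_1,x_2,\ldots$ as arbitrary functions of the previous answers. The answer at $x$ is:

- $F(x)$ for a *first-order* method;
- $F(x),\ldots,D^{p-1}F(x)$ for a *$p$th-order* method;
- the germ of $F$ at $x$, including all derivatives that exist there, for a *local* method.

An output counts as a query.

### 2.2 Main results

The first theorem identifies the only possible degree of uniform monotonicity.

**Theorem 2.3.** *Let $F$ be monotone and satisfy (2.1) and (2.2) with $L=1$. Then, for all $x,y$,*
$$\|F(y)\|\le\max\{4\|F(x)\|,\,(24\|y-x\|)^p\},\qquad\|DF(x)\|\le C\|F(x)\|^{1-1/p}.\tag{2.4}$$
*In particular, $F$ is not strongly monotone in any neighborhood of a zero. If $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^s$ holds for all $x,y$, with $\mu>0$ and $s>1$, then $s=p+1$.*

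The next theorem gives the lower bounds.

**Theorem 2.4.** *There is a constant $C$ with the following property. Let $\kappa\ge C$ and $R>0$, and consider either of these settings:*

* *(I) a deterministic first-order method, with $n=\kappa^{1/p}$ and $d\ge Cn\log\kappa$;*
* *(II) a deterministic local method, with $n=\kappa^{2/(3p-1)}$ and $d\ge Cn\log^2\kappa$.*

*Then there is $F\in\mathcal F_d(\kappa)$, with $\|x^\star\|\le R$ and infinitely differentiable away from $x^\star$, on which the queries satisfy*
$$\|x_k-x^\star\|\ge\frac R8\exp\Big(-\frac{Ck}{n}\Big)\qquad\text{for every }k\ge1.$$

By (2.3), the residue also decays at best linearly. Both rates can be attained.

**Theorem 2.5.** *Let $\kappa\ge1$, $d\ge1$ and $0<\varepsilon\le1/2$. For $F\in\mathcal F_d(\kappa)$, a point within $\varepsilon R$ of $x^\star$ can be found deterministically with*

* *(I) $O(\kappa^{1/p}\log(1/\varepsilon))$ first-order queries, or*
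* *(II) $O(\kappa^{2/(3p-1)}\log(1/\varepsilon))$ queries of order $p$.*

*Part (II) does not require (2.2).*

For $\varepsilon\le1/16$ and the ranges of $\kappa$ and $d$ in Theorem 2.4, the upper and lower bounds match.

### 2.3 Discussion

**Remark 2.6.** Since $2/(3p-1)<1/p$, derivatives give a polynomial advantage in $\kappa$ on strongly Lipschitz problems. For $p=2$, the two exponents are $2/5$ and $1/2$. Part (II) also settles the deterministic complexity of the larger class defined by (1.1) and (2.1) alone. Condition (2.2) is thus of no help to $p$th-order methods in the worst case.

**Remark 2.7.** The conclusion of Theorem 2.4 requires $d\ge cn$. To see this, run the center-of-gravity method on the ball of radius $2R$, with cuts $\langle F(x_k),z-x_k\rangle\le0$. Fix $\delta\le R$. Within $O(d\log(2R/\delta))$ queries, it finds $x^\star$ or cuts off a point $z$ with $\|z-x^\star\|\le\delta$. At the query that cuts off $z$, (1.1) and (2.4) give
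$$\|x_k-z\|^p\le\kappa\|F(z)\|\le\kappa(24\delta)^p.$$
Hence some query is within $\varepsilon R$ of $x^\star$ after $O(d\log(\kappa/\varepsilon))$ steps.

## 3 Construction of Hard Operators

We call a continuous operator $G$ *flat* if it is smooth away from its zero and satisfies there
$$\|D^mG\|\le C\|G\|^{1-m/p}\qquad(1\le m\le p).$$
For such an operator, $\|G\|^{1/p}$ is $C$-Lipschitz. The derivatives of orders below $p$ tend to $0$ at the zero, so $G\in C^{p-1}$. It satisfies (2.1) and (2.2) with $L\le C$.

The construction has three steps. We build a uniformly monotone chain, make it flat, and then match it to a multiple of $P$ at very large and very small scales.

We will use the following fact. If a $C^1$ curve $z:[0,1]\to\mathbb R^d$ has endpoints at least $\delta$ apart, then
$$\int_{\{\|z\|\ge\delta/4\}}\|\dot z\|^2\,dt\ge\frac{\delta^2}4,\qquad\text{and hence}\qquad\int_0^1\|z\|^{p-1}\|\dot z\|^2\,dt\ge4^{-p}\delta^{p+1}.\tag{3.1}$$
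Indeed, projecting onto the direction of the chord shows that the curve has length at least $\delta/2$ outside the ball of radius $\delta/4$. The Cauchy–Schwarz inequality then gives (3.1).

### 3.1 A chain with many scales

Let $N\ge2$ be even and $J=\lceil\log_2N\rceil+1$. Put $M=N$ in case (I) and $M=N^{3/2}$ in case (II). Define
$$\mu=\frac1{NM^{p-1}},\qquad r_j=\frac{2^{-j}}M\quad(1\le j\le J).$$
Thus $\mu=N^{-p}$ in case (I) and $\mu=N^{-(3p-1)/2}$ in case (II). In both cases $\mu\ge M^{-p}$.

Take an orthogonal decomposition $\mathbb R^d=V_1\oplus\cdots\oplus V_J$ into *blocks* of dimension at least $N$. We write $x^j$, $x^{<j}$ and $x^{\ge j}$ for the corresponding projections of $x$. A *chain* is an orthonormal family $e_1,\ldots,e_{NJ}$ whose $j$th group of $N$ vectors lies in $V_j$. Write $x_{[i]}=\langle x,e_i\rangle$.

Let $q=2^{-1/N}$ and
$$z^\star=\sum_{i=1}^{NJ}\xi_ie_i,\qquad\xi_i=\xi_0q^i,$$
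with $\xi_0>0$ chosen so that $\|(z^\star)^j\|=2^{-j}$. Then $\xi_i\asymp2^{-j}/\sqrt N$ when $e_i\in V_j$.

Fix a smooth nondecreasing function $\omega$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi=1-\omega$ and
$$\psi(t)=t\quad\text{in case (I)},\qquad\psi(t)=\frac{\int_0^t\omega(16Ns)\,ds}{\int_0^1\omega(16Ns)\,ds}\quad\text{in case (II)}.$$
In case (II), $\psi$ vanishes near $0$, is affine on $[1/2,\infty)$, and satisfies $|\psi^{(m)}|\le CN^{m-1}$ for $1\le m\le p$. In both cases $\psi(1)=1$. Since $q\le1-1/(2N)$, we also have
$$0\le q\psi'\le\bar q:=1-\frac1{4N}.$$

Let $W$ act on $V_j$ as multiplication by $r_j^{p-1}$. Define $H=A+B$ by
$$A(x)=W(x-T(x)),\qquad T(x)=\xi_1e_1+\sum_{i=2}^{NJ}\xi_i\,\psi\Big(\frac{x_{[i-1]}}{\xi_{i-1}}\Big)e_i,$$
$$B(x)=\mu\sum_{j=1}^J2^{-j(p-1)}\,\omega\big(2^{j-1}\|x^{\ge j}\|\big)\,x^{\ge j}+\mu\,\omega(\|x\|/2)\,P(x).$$
We call the $i$th term of $T$ the $i$th *link*. The operator $B$ depends on the blocks but not otherwise on the chain. Each of its terms has a symmetric positive semidefinite Jacobian. Since $T(z^\star)=z^\star$ and $\|(z^\star)^{\ge j}\|\le\frac2{\sqrt3}2^{-j}$, we have $H(z^\star)=0$.

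**Lemma 3.1.** *For every $C^1$ curve $x:[0,1]\to\mathbb R^d$,*
$$\int_0^1\langle DH(x)\dot x,\dot x\rangle\,dt\ge c\mu\|x(1)-x(0)\|^{p+1}.\tag{3.2}$$
*For any point $x$ and vector $h$, put $r=\|H(x)\|^{1/p}$, $\rho=\|x-z^\star\|$ and $g=DH(x)h$. Then*
$$r^p\ge c\mu\rho^p,\qquad\langle g,h\rangle\ge\frac{r_J^{p-1}}{8N}\|h\|^2,\tag{3.3}$$
$$\|g^{\ge j}\|^2\le C(r_j^{p-1}+r^{p-1})\langle g,h\rangle\qquad(1\le j\le J),\tag{3.4}$$
$$\|D^mH(x)\|\le Cr^{p-m}\qquad(2\le m\le p).\tag{3.5}$$

*Proof.* The weights in $W$ are nonincreasing along the chain. Thus $S=W^{1/2}DT(x)W^{-1/2}$ is a weighted shift of norm at most $\bar q$. Apply the identity
$$2\langle(I-S)w,w\rangle=\|(I-S)w\|^2+\|w\|^2-\|Sw\|^2$$
with $w=W^{1/2}h$. Since $r_j^{p-1}/N=\mu2^{-j(p-1)}$, we obtain
$$\langle DA\,h,h\rangle\ge\frac12\|W^{-1/2}DA\,h\|^2+\frac\mu8\sum_j2^{-j(p-1)}\|h^j\|^2.\tag{3.6}$$
This proves the second inequality in (3.3).

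For (3.2), let $\Delta=x(1)-x(0)$ and $\delta=\|\Delta\|>0$. If $\delta\ge16$, use (3.1) and the last term of $B$, which equals $\mu P$ where $\|x\|\ge4$. Otherwise choose the integer $j\ge2$ with $\delta/64<2^{-j}\le\delta/32$. There are two possibilities.

- If $\|\Delta^{<j}\|\ge\delta/2$, then (3.6) gives (3.2). This includes the case $j>J$.
- Otherwise $\|\Delta^{\ge j}\|\ge\delta/2$. Where $\|x^{\ge j}\|\ge\delta/8$, the $j$th term of $B$ equals $\mu2^{-j(p-1)}x^{\ge j}$. Apply (3.1) to the curve $x^{\ge j}$.

Applying (3.2) to the segment from $z^\star$ to $x$ gives the first inequality in (3.3).

The $j$th term of $B$ vanishes near $x$ unless $\rho\ge2^{-j-1}$. The last term vanishes near $x$ unless $\|x\|\ge2$, in which case $\|x\|\asymp\rho$. Summing a geometric series, we find
$$\|D^mB(x)\|\le C\mu\rho^{p-m}\le Cr^{p-m}\qquad(1\le m<p).$$
Also, $\|D^pB\|\le C(J+1)\mu\le C$. Since $DB$ is symmetric and positive semidefinite,
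$$\|DB\,h\|^2\le Cr^{p-1}\langle DB\,h,h\rangle.$$
By (3.6), $\|(DA\,h)^{\ge j}\|^2\le2r_j^{p-1}\langle DA\,h,h\rangle$. These two inequalities give (3.4).

It remains to prove (3.5) for $A$. In case (I), $A$ is affine. In case (II), distinct links have distinct input coordinates and distinct output coordinates. So $\|D^mA\|$ is at most the largest contribution of one link. Link $i$, with $e_i\in V_j$, contributes at most
$$Cr_j^{p-1}(N/\xi_i)^{m-1}\le Cr_j^{p-m},$$
and it contributes nothing unless $x_{[i-1]}\le\xi_{i-1}/2$. It suffices to show that this last inequality forces $r\ge cr_j$.

If $\rho\ge2^{-j-1}$, then (3.3) gives $r^p\ge c\mu2^{-jp}\ge cr_j^p$. Otherwise $B(x)$ has no component in the first $j$ blocks. Put $y=x-z^\star$ and $y_{[0]}=0$. For $l<i$, the definition of $A$ gives
$$|y_{[l]}|\le\bar q\,|y_{[l-1]}|+r_j^{1-p}|H(x)_{[l]}|.$$
Iterating and using Cauchy–Schwarz yields
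$$c\,2^{-j}/\sqrt N\le|y_{[i-1]}|\le2\sqrt N\,r_j^{1-p}r^p.$$
Again $r^p\ge c\mu2^{-jp}\ge cr_j^p$. ∎

### 3.2 Flattening by a rescaled resolvent

The operator $H$ is not flat, because its first derivative stays large on blocks that have already been solved. To repair this, we borrow the relation $v=x+H(x)/\|H(x)\|^{1-1/p}$ from the system of Lin and Jordan and regard $H(x)$ as a function of $v$. Applied to all blocks, this resolvent could expose undiscovered links. We therefore apply it to a block only when the residue is small at that block's scale.

By (3.3) and $\mu\ge M^{-p}$, there is a constant $C_0$ with $\rho+r\le C_0Mr$. For a constant $\gamma\in(0,1]$ to be chosen below, set
$$Q(u)=\gamma\|u\|^{1/p-1}\sum_{j=1}^J\chi\Big(\frac{4C_0\|u\|^{1/p}}{r_j}\Big)u^j,\qquad\Psi(x)=x+Q(H(x)),$$
with $Q(0)=0$.

**Lemma 3.2.** *For sufficiently small $\gamma$, depending only on $p$, the map $\Psi$ is a homeomorphism of $\mathbb R^d$. The operator $G=H\circ\Psi^{-1}$ is flat, vanishes at $z^\star$, and satisfies (1.1) with constant $c\mu$. Moreover,*
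$$\|v-z^\star\|\ge2^{-j-1}\quad\Longrightarrow\quad(\Psi^{-1}(v))^{\ge j}=v^{\ge j}.\tag{3.7}$$

*Proof.* Let $u=H(x)\ne0$, $r=\|u\|^{1/p}$ and $\hat u=u/\|u\|$. We can write $Q(u)=Z(\|u\|)u$, where $Z$ is block diagonal and $\|Z^{(l)}(s)\|\le Cs^{1/p-1-l}$ for $l\le p$. Hence
$$\|Q(u)\|\le r,\qquad\|D^mQ(u)\|\le Cr^{1-pm}\quad(1\le m\le p).\tag{3.8}$$

With $t_j=4C_0r/r_j$, differentiation gives
$$DQ(u)g=\gamma r^{1-p}\big(Xg-\langle\hat u,g\rangle Y\hat u\big).$$
Here $X$ acts on $V_j$ by $\chi(t_j)$, and $Y$ acts by $(1-1/p)\chi(t_j)-t_j\chi'(t_j)/p$.

Let $j$ be the first index with $t_j>1$, or $J+1$ if there is none. The operator in parentheses has norm at most $C$. On the blocks before $j$, its quadratic form is
$$\|g\|^2-(1-1/p)\langle\hat u,g\rangle^2\ge\|g\|^2/p.$$
By Young's inequality, every $g$ therefore satisfies
$$\langle DQ(u)g,g\rangle\ge\gamma r^{1-p}\Big(\frac{\|g\|^2}{2p}-C\|g^{\ge j}\|^2\Big).$$
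Now let $g=DH(x)h$. If $j\le J$, then $r_j<4C_0r$, so (3.4) gives $r^{1-p}\|g^{\ge j}\|^2\le C\langle g,h\rangle$. We can thus fix $\gamma$ small enough that
$$\langle g,\,h+DQ(u)g\rangle\ge\frac12\langle g,h\rangle+\frac\gamma{2p}r^{1-p}\|g\|^2.\tag{3.9}$$

*Invertibility.* By (3.3), $H$ is strongly monotone, so it is a smooth diffeomorphism. By (3.9), the continuous map $H^{-1}+Q$ has a positive definite Jacobian away from $0$. It is therefore strictly monotone, and $\Psi$ is injective. Since $\Psi$ is the identity outside a bounded set, it is proper, and Brouwer's theorem shows that it is onto. Thus $\Psi$ is a homeomorphism fixing $z^\star$, and a diffeomorphism away from $z^\star$.

*Flatness.* Suppose that vectors $g,h,a,b$ satisfy
$$g=DH(x)h+b,\qquad h+DQ(u)g=a.\tag{3.10}$$
Applying (3.9) to $g-b$ gives $r^{1-p}\|g-b\|\le C\|a-DQ(u)b\|$. With (3.8), this yields
$$\|h\|+r^{1-p}\|g\|\le C(\|a\|+r^{1-p}\|b\|).\tag{3.11}$$

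Regard $x=\Psi^{-1}(v)$ and $u=G(v)$ as functions of $v$. We show by induction that
$$\|D^mx\|\le Cr^{1-m},\qquad\|D^mu\|\le Cr^{p-m}\qquad(1\le m\le p).$$
Differentiate $u=H(x)$ and $x+Q(u)=v$ along $m$ unit vectors. The resulting derivatives $g$ of $u$ and $h$ of $x$ solve (3.10). For $m=1$, we have $b=0$ and $\|a\|=1$. For $m\ge2$, the vectors $b$ and $-a$ are sums of boundedly many terms of the respective forms
$$D^lH[D^{m_1}x,\ldots,D^{m_l}x],\qquad D^lQ[D^{m_1}u,\ldots,D^{m_l}u],$$
where $l\ge2$ and $m_1+\cdots+m_l=m$. By (3.5), (3.8) and the induction hypothesis, $\|b\|\le Cr^{p-m}$ and $\|a\|\le Cr^{1-m}$. Inequality (3.11) completes the induction.

*Uniform monotonicity.* Let $v(t)$, $0\le t\le1$, be a segment avoiding $z^\star$. Write $v(t)=x(t)+w(t)$ with $w=Q(u)$. By (3.8),
$$r^{1-p}\|\dot u\|^2\ge c\|w\|^{p-1}\|\dot w\|^2.$$
Integrating (3.9) and using (3.2) and (3.1), we obtain
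$$\langle u(1)-u(0),v(1)-v(0)\rangle\ge c\mu\|x(1)-x(0)\|^{p+1}+c\|w(1)-w(0)\|^{p+1}.$$
The right side is at least $c\mu\|v(1)-v(0)\|^{p+1}$. Segments through $z^\star$ follow by continuity.

Finally, $\|v-z^\star\|\le\rho+r\le C_0Mr$. The hypothesis of (3.7) therefore gives $t_l\ge2$ for all $l\ge j$. Hence $Q(u)^{\ge j}=0$, which proves (3.7). ∎

### 3.3 Matching with a power map

For a large constant $C_1$, put
$$s_0=\frac{r_J}{C_1N},\qquad s_1=C_1N.$$

**Lemma 3.3.** *There is a flat operator $\bar G$ that satisfies (1.1) with constant $c\mu$ and obeys*
$$\bar G(v)=\mu P(v-z^\star)\qquad\text{if }\|v-z^\star\|\le s_0/2,\tag{3.12}$$
$$\bar G(v)=\chi(\|v\|/s_1)\,G(v)+\omega(\|v\|/s_1)\,\mu P(v)\qquad\text{if }\|v-z^\star\|\ge2s_0.\tag{3.13}$$
*In particular, $\bar G(v)=\mu P(v)$ for $\|v\|\ge2s_1$.*

*Proof.* We first identify two annuli $s\le\|z\|\le2s$ on which
$$G=aP(z)+E,\qquad\|E\|+s\|DE\|\le(C/C_1)\,as^p.\tag{3.14}$$

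For the outer annulus, take $z=v$, $s=s_1$ and $a=\mu$. Here $G=H$ by (3.7). The definition of $H$ gives $\|E\|+s\|DE\|\le CN\mu s$, which implies (3.14).

For the inner annulus, take $z=v-z^\star$, $s=s_0$ and $a=\gamma^{-p}$. Flatness gives $r\le C\|z\|$. For large $C_1$, all cutoffs in $Q$ therefore equal $1$. It follows that
$$G(v)=\gamma^{-p}P(z-y),\qquad y=\Psi^{-1}(v)-z^\star.$$
By (3.3) and flatness,
$$\|y\|+s\|Dy\|\le8Nr_J^{1-p}\big(\|G\|+s\|DG\|\big)\le CN(s/r_J)^{p-1}s\le(C/C_1)s.$$
This again gives (3.14).

Replace $E$ by $\chi(\|z\|/s)E$ on the outer annulus, and continue outward with $\mu P(z)$. Replace $E$ by $\omega(\|z\|/s)E$ on the inner annulus. For large $C_1$, the new operator on each annulus has norm $\asymp as^p$ and Jacobian $\succeq\frac12as^{p-1}I$.

It is also flat there. Indeed, $G$ and $aP$ are flat, so $\|D^mE\|\le C(as^p)^{1-m/p}$. Since $a\le C$, the $l$th derivative of the cutoff is at most $Cs^{-l}\le C(as^p)^{-l/p}$. The product rule gives the required bounds.

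On the remaining ball $\|z\|\le s_0$, with $z=v-z^\star$, use $\alpha(z)P(z)$, where
$$\alpha(z)=\mu+(\gamma^{-p}-\mu)\,\omega(2\|z\|/s_0)^p.$$
The bound $\|D^l\alpha\|\le Cs_0^{-l}\alpha^{1-l/p}$ for $l\le p$ gives flatness. Since $\alpha$ is radially nondecreasing, the Jacobian is $\succeq\mu\|z\|^{p-1}I$.

The spheres $\|v-z^\star\|=2s_0$ and $\|v\|=s_1$ cut any segment into at most five pieces. On each piece, (1.1) holds with constant $c\mu$, by Lemma 3.2 or by the Jacobian bounds and (3.1). Increments of $\bar G$ in the direction of the segment add. Hence (1.1) holds for the whole segment with a smaller $c$. ∎

## 4 Complexity Analysis

### 4.1 Proof of Theorem 2.3

Suppose that $g=F(y)$ satisfies $\|g\|>4\|F(x)\|$. Put $z=y-\frac18\|g\|^{1/p-1}g$. As in the first-order analysis of Lin and Jordan, Taylor's formula with (2.1) and (2.2) gives
$$\|F(z)-g\|\le\sum_{m=1}^p\frac{8^{-m}}{m!}\|g\|\le\frac{\|g\|}4.$$
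Thus $F(z)-F(x)$ is within $\|g\|/2$ of $g$. By monotonicity,
$$0\le\langle F(z)-F(x),z-x\rangle\le\frac32\|g\|\|y-x\|-\frac1{16}\|g\|^{1+1/p}.$$
This proves the first bound in (2.4).

If $F(x)=0$, that bound gives $DF(x)=0$. Otherwise, let $r=\|F(x)\|^{1/p}$ and take unit vectors $e,e'$. Consider the Taylor polynomial of degree $p-1$ at $0$ of $t\mapsto\langle F(x+tre),e'\rangle$. By the first bound and (2.1), it is bounded by $Cr^p$ on $[-1,1]$. Its coefficients are then bounded by $Cr^p$, since all norms on polynomials of this degree are equivalent. The linear coefficient gives $\|DF(x)\|\le Cr^{p-1}$.

Uniform monotonicity of degree $s$ at a zero $x^\star$ implies
$$\mu\|y-x^\star\|^{s-1}\le\|F(y)\|\le(24\|y-x^\star\|)^p.$$
Letting $y\to x^\star$ gives $s\ge p+1$, which excludes local strong monotonicity. If uniform monotonicity holds globally, a zero exists by coercivity, and letting $\|y\|\to\infty$ gives $s\le p+1$. ∎

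### 4.2 Proof of Theorem 2.4

We first describe one round of the adversary. It lasts for $K=N(J-1)/2$ queries.

**Lemma 4.1.** *Let $d\ge NJ$ in case (I) and $d\ge NJ^2$ in case (II). An adversary can answer $K$ adaptive queries $v_1,\ldots,v_K$, with values in case (I) and germs in case (II), so that the answers agree with one operator $\bar G$ from Lemma 3.3 and*
$$\|v_k-z^\star\|\ge\max\{2^{-J},\,2^{-2k/N-2}\}\qquad(1\le k\le K).\tag{4.1}$$

*Proof.* In case (I), let each $V_j$ with $j<J$ be spanned by its $N$ chain vectors, and let $V_J$ be the orthogonal complement of these blocks. Put $\mathcal S_i=\operatorname{span}(e_1,\ldots,e_i)$.

Suppose that $v\in\mathcal S_i$ with $i<N(J-1)$, and let $j=\lfloor i/N\rfloor+1<J$. Then $v^{j+1}=0$, so
$$\|v-z^\star\|\ge2^{-j-1}\ge\max\{2^{-J},2^{-i/N-2}\}.$$
By (3.7), $x=\Psi^{-1}(v)$ differs from $v$ only in the blocks before $j$, which are contained in $\mathcal S_i$. Thus $x\in\mathcal S_i$ and $G(v)=H(x)\in\mathcal S_{i+1}$. By (3.13),
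$$\bar G(\mathcal S_i)\subseteq\mathcal S_{i+1}.$$

On receiving $v_k$, the adversary chooses $e_{2k-1}$ so that $v_k\in\mathcal S_{2k-1}$. It then chooses any unit vector $e_{2k}$ orthogonal to $\mathcal S_{2k-1}$. Two completions of the chain differ by an orthogonal map that fixes $\mathcal S_{2k}$ pointwise, and the construction commutes with orthogonal maps. Hence $\bar G(v_k)$ is already determined. The distance bound with $i=2k-1$ gives (4.1).

In case (II), fix the blocks in advance, each of dimension at least $NJ\ge N+K$. On receiving $v_k$, choose $e_k$ in its block $V_j$, orthogonal to $v_1,\ldots,v_k$ and to the earlier chain vectors. After the last query, choose the remaining chain vectors orthogonal to all the queries.

Then $v_k\perp e_i$ for every $i\ge k$. Since $j=\lceil k/N\rceil<J$, this gives $\|v_k-z^\star\|\ge2^{-j-1}$, and hence (4.1).

To see that the answer at $v_k$ is determined when it is given, consider two completions of $e_1,\ldots,e_k$ whose later vectors are orthogonal to $v_k$. Let $x=\Psi^{-1}(v_k)$ for the first completion. By (3.7), $x^{\ge j}=v_k^{\ge j}$. So $x$ is orthogonal to the vectors of index at least $k$ in both completions, and every link after the $k$th vanishes near $x$.

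The maps $W$, $B$ and $Q$ are the same for both completions. The two versions of $H$, and thus of $\Psi$, agree near $x$. Both versions of $\Psi$ are homeomorphisms, so the two versions of $G$ agree near $v_k$. By (3.13), so do the two versions of $\bar G$. ∎

**Proof of Theorem 2.4.** By scaling, assume $R=1$. Put $\theta=s_0/(8s_1)$. Since $1/\theta=8C_1^2N^2M2^J$ and $N\le2^J$,
$$\theta\le2^{-J-2},\qquad\log(1/\theta)\le CJ\le CK/N.\tag{4.2}$$
This is the reason for using about $\log_2N$ blocks. Passing to the next round loses a power of $N$ in scale, and a round of about $N\log N$ queries pays for that loss.

*The adversary.* Start with the center $o_0=0$. In round $t=0,1,\ldots$, apply Lemma 4.1 to the next $K$ queries in the coordinates $(x-o_t)/\theta^t$. This produces an operator $\bar G_t$ with zero $z_t^\star$. Define
$$F_t(x)=\theta^{tp}\,\bar G_t\Big(\frac{x-o_t}{\theta^t}\Big),\qquad o_{t+1}=o_t+\theta^tz_t^\star.$$
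Let $\mathcal B_0=\mathbb R^d$. For $t\ge1$, let $\mathcal B_t$ be the closed ball of radius $3s_1\theta^t$ about $o_t$. These balls are nested and shrink to $x^\star=\lim o_t$. Since $\|z_t^\star\|\le1/\sqrt3$, we have $\|x^\star-o_t\|\le\theta^t$, and in particular $\|x^\star\|\le1$. Set
$$F=F_t\ \text{ on }\mathcal B_t\setminus\mathcal B_{t+1},\qquad F(x^\star)=0.$$
By Lemma 3.3, both $F_t$ and $F_{t+1}$ equal $\mu P(x-o_{t+1})$ near $\partial\mathcal B_{t+1}$. So $F$ is smooth away from $x^\star$.

In round $t$, a query in $\mathcal B_t$ is answered with $F_t$. A query outside $\mathcal B_t$ is answered with the part of $F$ fixed in earlier rounds, and it still counts in Lemma 4.1. By (4.1), all queries of the round are at least $\theta^t2^{-J}$ from $o_{t+1}$, so they lie outside $\mathcal B_{t+1}$. All answers therefore agree with the final operator $F$.

*Membership in the class.* Flatness is invariant under our rescaling. Also, $\|F\|\le C(s_1\theta^t)^p$ on $\mathcal B_t$ for $t\ge1$, so $F$ is continuous at $x^\star$. Hence $F$ is flat. It is monotone because $DF\succeq0$ away from $x^\star$.

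Given a nontrivial segment, let $t$ be the largest index for which it lies in $\mathcal B_t$. If the segment meets $\mathcal B_{t+2}$, it also leaves $\mathcal B_{t+1}$. Its length is then at least
$$\theta^{t+1}(3s_1-1-3s_1\theta)\ge2\operatorname{diam}\mathcal B_{t+2}.$$
In every case, at least half of the segment is covered by at most four subsegments on each of which $F$ equals $F_t$ or $F_{t+1}$. Apply Lemma 3.3 to the longest of these, and monotonicity to the rest of the segment. This gives (1.1) with constant $c\mu$.

Consequently $F/C\in\mathcal F_d(\kappa)$ whenever $\kappa\ge C'/\mu$, for suitable constants $C,C'$. The adversary divides all its answers by this fixed $C$. Choose $N$ to be the largest even integer with $\kappa\ge C'/\mu$. Then $N\asymp n$, and the dimension requirements of Lemma 4.1 hold.

*The rate.* Write $k=tK+l$ with $1\le l\le K$. By (4.1) and (4.2),
$$\|x_k-x^\star\|\ge\theta^t\big(2^{-2l/N-2}-\theta\big)\ge\frac18\,\theta^t\,2^{-2l/N}\ge\frac18\exp\Big(-\frac{Ck}N\Big).$$
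This completes the proof. ∎

### 4.3 Proof of Theorem 2.5

Both methods use the anchored extra-proximal framework. The following is the unconstrained case, with relative error $1/2$, of Jiang and Yoon (2026, Lemma 3.2, Theorem 3.3 and Lemma 4.1).

**Lemma 4.2.** *Let $F$ be continuous and monotone with a zero $x^\star$. Given $z_0$ and steps $\lambda_k>0$, put $\Lambda_k=\sum_{i<k}\lambda_i$ and*
$$w_k=\frac{\lambda_kz_0+\Lambda_kz_k}{\Lambda_{k+1}},\qquad\hat z_k=w_k-\frac{\lambda_k\Lambda_k}{\Lambda_{k+1}}F(z_k).$$
*Suppose that, for $0\le k<K$,*
$$\|\lambda_kF(z_{k+1})+z_{k+1}-w_k\|\le\tfrac12\|z_{k+1}-\hat z_k\|.\tag{4.3}$$
*Then*
$$\frac{\Lambda_K}2\|F(z_K)\|^2\le\langle F(z_K),z_0-z_K\rangle,\qquad\|F(z_K)\|\le\frac{2\|z_0-x^\star\|}{\Lambda_K},\tag{4.4}$$
$$\sum_{k<K}\frac{\Lambda_{k+1}^2}{\lambda_k^2}\|z_{k+1}-\hat z_k\|^2\le\frac43\|z_0-x^\star\|^2.\tag{4.5}$$

**Proof of part (I).** We describe a stage that starts from $\|F(z_0)\|\le\eta$ and ends with residue at most $\eta/2$. Take the constant step $\lambda=c\eta^{1/p-1}$, with $c$ small, and set
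$$z_{k+1}=w_k-\lambda F(\hat z_k).$$
This is the fast extragradient update of Lee and Kim (2021). We must check that the iterates stay where this step is admissible.

We show by induction that (4.3) holds at every step and that
$$\|F(z_k)\|\le8\eta,\qquad\|z_k-z_0\|\le32k\lambda\eta.$$
Assume these bounds at $k$. By (2.4), on the ball of radius $64\lambda\eta$ about $z_k$ we have $\|F\|\le32\eta$ and $\lambda\|DF\|\le1/2$. Since $\|w_k-z_k\|\le32\lambda\eta$, this ball contains $\hat z_k$, and hence also $z_{k+1}$. This gives (4.3) and the bound on $\|z_{k+1}-z_0\|$. By (4.4) and monotonicity,
$$\frac{\Lambda_{k+1}}2\|F(z_{k+1})\|^2\le\langle F(z_0),z_0-z_{k+1}\rangle\le32\Lambda_{k+1}\eta^2,$$
which completes the induction.

Stop as soon as $\|F(z_k)\|\le\eta/2$. With $\rho=\|z_0-x^\star\|$, (4.4) shows that this takes at most $1+4\rho/(\lambda\eta)$ steps. Since $\langle F(\hat z_k),\hat z_k-x^\star\rangle\ge0$ and $\|w_k-\hat z_k\|\le8\lambda\eta$,
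$$\|z_{k+1}-x^\star\|^2\le\|w_k-x^\star\|^2+C(\lambda\eta)^2.$$
Convexity gives $\|z_k-x^\star\|^2\le\rho^2+Ck(\lambda\eta)^2$. The stage therefore ends within $\rho+C\eta^{1/p}$ of $x^\star$.

Start at the origin and run stages with $\eta_s=2^{-s}\|F(0)\|$. By (2.4), $\eta_0^{1/p}\le24R$, so every stage starts within $CR$ of $x^\star$. By (2.3), stage $s$ also starts within $(\kappa\eta_s)^{1/p}$ of $x^\star$. Its cost is at most
$$C\min\{R\eta_s^{-1/p},\,\kappa^{1/p}\}.$$
The stages with $\eta_s\ge R^p/\kappa$ cost $O(\kappa^{1/p})$ in total, by a geometric sum. After $O(\log(1/\varepsilon))$ further stages, the residue is at most $(\varepsilon R)^p/\kappa$. Inequality (2.3) finishes the proof. ∎

**Proof of part (II).** This is a restart of the known optimal rate, whose logarithm-free form is due to X. Zhang et al. (2026). For completeness, we derive the version we need from Lemma 4.2, using prescribed steps and an inner solver in the manner of Kovalev and Gasnikov (2022).

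The inner solver is Algorithm 1 of Lin and Jordan (2022a). For a monotone operator satisfying (2.1) with $L=1$, and a starting point at distance $\delta$ from a zero, it produces within $t$ iterations a point with residue at most
$$\frac{2p+1}{p!}\Big(\frac{12\delta^2}t\Big)^{p/2};$$
see their proof of Theorem 3.3. Each iteration uses two queries.

Suppose $\|z_0-x^\star\|\le\rho$, and take $\lambda_k=((k+1)^{3/2}/\rho)^{p-1}$. At step $k$, apply the inner solver to
$$\Phi_k(z)=F(z)+(z-w_k)/\lambda_k,$$
starting from $\hat z_k$, until (4.3) holds. The operator $\Phi_k$ satisfies (2.1) because $p\ge2$.

Let $\bar z_k$ be the zero of $\Phi_k$, and put $\delta_k=\|\hat z_k-\bar z_k\|$. Strong monotonicity gives $\|z-\bar z_k\|\le\lambda_k\|\Phi_k(z)\|$. So (4.3) holds once $\lambda_k\|\Phi_k(z)\|\le\delta_k/3$. The number of queries at step $k$ is therefore at most
$$C\big(1+(\lambda_k\delta_k^{p-1})^{2/p}\big)\le C\big(1+(k+1)^3\delta_k^2/\rho^2\big).$$

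The accepted point satisfies $\delta_k\le\frac32\|z_{k+1}-\hat z_k\|$. Since $\Lambda_{k+1}\ge c(k+1)\lambda_k$, inequality (4.5) gives $\sum_k(k+1)^2\delta_k^2\le C\rho^2$. Thus $K$ outer steps use $O(K)$ queries, and (4.4) gives
$$\|F(z_K)\|\le C\rho^pK^{-(3p-1)/2}.$$
By (2.3), taking $K=\lceil C\kappa^{2/(3p-1)}\rceil$ ensures $\|z_K-x^\star\|\le\rho/2$. Start with $z_0=0$ and $\rho=R$, and repeat $\lceil\log_2(1/\varepsilon)\rceil$ times. ∎

## 5 Conclusions

For $p\ge2$, strong Lipschitz continuity forces a monotone operator to be degenerate at its solution. At the only compatible degree of uniform monotonicity, and for large $\kappa$ and the dimensions in Theorem 2.4, the best deterministic rate is linear. Each further digit of accuracy costs order $\kappa^{1/p}$ first-order queries, or order $\kappa^{2/(3p-1)}$ queries with derivatives. This cost persists arbitrarily close to the solution of one finite-dimensional problem.

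Three questions remain open here. Our adversaries do not cover randomized methods. For $p\ge3$, we have not determined the complexity of oracle orders strictly between $1$ and $p$. Finally, the hard operators are only guaranteed to have a Lipschitz $(p-1)$th derivative at the solution, so our bounds do not exclude faster local convergence under additional smoothness there.

## References

- Y. Arjevani, O. Shamir and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. *Mathematical Programming*, 2019.
- C. S. Bai and B. Bullins. Tight lower bounds under asymmetric high-order Hölder smoothness and uniform convexity. *ICLR*, 2025.
- Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- U. Jang and E. K. Ryu. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947, 2026.
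- R. Jiang and T. Yoon. Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems. arXiv:2609.30212, 2026.
- G. Kornowski and O. Shamir. High-order oracle complexity of smooth and strongly convex optimization. arXiv:2010.06642, 2020.
- D. Kovalev and A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. *NeurIPS*, 2022.
- S. Lee and D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. *NeurIPS*, 2021.
- T. Lin and M. I. Jordan. A continuous-time perspective on global acceleration for monotone equation problems. arXiv:2206.04770, 2022a.
- T. Lin and M. I. Jordan. Perseus: A simple and optimal high-order method for variational inequalities. arXiv:2205.03202, 2022b.
- A. Nemirovski. Information-based complexity of linear operator equations. *Journal of Complexity*, 1992.
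- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.
- A. Wilson, L. Mackey and A. Wibisono. Accelerating rescaled gradient descent: Fast optimization of smooth functions. *NeurIPS*, 2019.
- T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
- H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li and Z. Lin. Matching higher-order oracle complexity for smooth monotone variational inequalities. arXiv:2609.13462, 2026.
- X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang and J. Zhang. Optimal high-order methods for solving monotone variational inequalities. arXiv:2609.23557, 2026.
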